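\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Eigencurve to Newton: Optimal Preconditioner Schedules for SGD on Quadratic Objectives under a Parameter Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
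\maketitle

\begin{abstract}
Most modern optimizers multiply the gradient by a structured matrix that changes during training. It is not known how much this freedom can improve the statistical accuracy of the final iterate, even on quadratic objectives. Scalar Eigencurve schedules reach the rate $(\sum_i\sqrt{s_i})^2\sigma^2/T$, where $s_i$ counts the Hessian eigenvalues in the $i$-th dyadic range, and Newton's method reaches the minimax rate $d\sigma^2/T$. We determine what lies between them. For every spectrum and a uniformly random eigenbasis, the best asymptotic rate that any family of preconditioners with $p$ parameters can deliver is
\[
\frac{\sigma^2}{T}\Bigg(\sum_i\frac{s_i}{\sqrt{s_i+\sqrt p}}\Bigg)^2,\qquad 1\le p\le d^2,
\]
up to absolute constants in the rate and a factor polylogarithmic in $d$ in the value of $p$. The lower bound covers all rationally parametrized families of polynomial degree. It allows bounded momentum and a new preconditioner at every step, chosen with full knowledge of the Hessian. In particular, when the condition number is polynomial in $d$, no family with fewer than $d^2/\mathrm{polylog}(d)$ parameters improves on Eigencurve by more than a constant. This includes per-coordinate learning rates and Kronecker preconditioners for square layers. The matching upper bound comes from a schedule that carries out block Gaussian elimination over the course of training.
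\end{abstract}

\section{Introduction}

Stochastic gradient methods for minimizing $f(w)=\EE_\xi[f(w,\xi)]$ over $w\in\RR^d$ commonly take the form
\begin{equation}\label{eq:alg}
v_t=\beta_t v_{t-1}+\nabla f(w_t,\xi_t),\qquad w_{t+1}=w_t-P_tv_t,\qquad v_{-1}=0 .
\end{equation}
A learning rate schedule is the case $P_t=\eta_tI$. Adam~\citep{kingma} uses diagonal matrices, while K-FAC, Shampoo and SOAP~\citep{martens,shampoo,soap} use Kronecker structure. In each case $P_t$ is described by far fewer than $d^2$ numbers. We call the sequence $\{P_t\}$ a \emph{preconditioner schedule}.

\citet{pan} studied the final iterate of SGD on quadratic objectives. Their starting point is that, for a \emph{diagonal} Hessian $H$, one schedule per coordinate gives the minimax rate $d\sigma^2/T$. For a general Hessian this recipe needs the eigenvectors and becomes Newton's method. They therefore designed a scalar schedule, Eigencurve, which visits the dyadic ranges of the spectrum one after another. Its rate is $(\sum_i\sqrt{s_i})^2\sigma^2/T$. This is minimax optimal for sufficiently skewed spectra, and it can be a factor $\log\kappa$ larger otherwise.

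This leaves open the whole range between one parameter and $d^2$ parameters, which is where practical optimizers lie. Do per-coordinate schedules remain optimal when $H$ is not diagonal? If not, how rich must the preconditioner be? These questions cannot be settled by examining one preconditioner at a time. The matrices $I-P_tH$ do not commute, and a schedule has $pT$ free parameters, so a long run can build products that no single member of the family resembles. Our contributions are the following.

\begin{enumerate}
\item We prove a lower bound for every family with $p$ parameters, every spectrum, every horizon and most eigenbases (Theorem~\ref{thm:lower}). We know of no earlier lower bound above the minimax rate for matrix-valued schedules on a fixed quadratic problem.
\item We construct a family that attains this bound for every spectrum, up to logarithmic factors in $p$ (Theorem~\ref{thm:upper}). The resulting rate interpolates between Eigencurve and Newton's method.
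\item We deduce that Eigencurve is optimal far beyond scalar schedules: it matches every family of size up to nearly $d^2$ (Corollary~\ref{cor:eig}). Over all Hessians, the best possible loss relative to the minimax rate is $\min\{\log\kappa,\,d/\sqrt p\}$, again up to logarithmic factors in $p$ (Corollary~\ref{cor:worst}).
\item The same argument limits ordinary preconditioning. For most eigenbases, no member of the family reduces the condition number by more than deleting $\tilde\cO(\sqrt p)$ eigenvalues at each end would, up to an absolute constant (Corollary~\ref{cor:cond}).
\end{enumerate}

\paragraph{Problem Setup}
Let $f$ be quadratic with minimizer $w_*$ and Hessian $H=U\Lambda U^\top$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ and $L=\lambda_1\ge\dots\ge\lambda_d=\mu>0$. Put $\kappa=L/\mu$, $I_{\max}=\lfloor\log_2\kappa\rfloor+1$, and
\begin{equation}\label{eq:psi}
s_i=\#\{j:\lambda_j\in[\mu2^i,\mu2^{i+1})\},\qquad
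\Psi(m)=\sum_{i=0}^{I_{\max}-1}\frac{s_i}{\sqrt{s_i+m}} .
\end{equation}
The stochastic gradient is $\nabla f(w_t,\xi_t)=H(w_t-w_*)-n_t$, where, conditionally on the past,
\begin{equation}\label{eq:noise}
\EE[n_t]=0,\qquad \EE[n_tn_t^\top]=\sigma^2H .
\end{equation}
Our upper bounds use only $\EE[n_tn_t^\top]\preceq\sigma^2H$, the assumption of \citet{pan}. Our lower bounds use only $\EE[n_tn_t^\top]\succeq\sigma^2H$, which holds for least squares with independent centered label noise of variance $\sigma^2$.

A set $\cP$ of symmetric positive semidefinite $d\times d$ matrices is a \emph{family of size $p$ and degree $\nu$}, with $p,\nu\ge1$, if
\[
\cP\subseteq\{F(\theta)/g(\theta):\ \theta\in\RR^p,\ g(\theta)\neq0\},
\]
where the scalar $g$ and the entries of $F$ are polynomials of degree at most $\nu$. The optimal risk of the family is
\[
\cR_T(H,\cP,\beta)=\inf_{P_t\in\cP,\ \beta_t\in[0,\beta]}\ \ \sup_{w_*:\,f(w_0)-f(w_*)\le D}\ \EE[f(w_T)-f(w_*)] .
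\]
The infimum is over deterministic schedules, which may depend on $H$, $T$, $\sigma$ and $D$. The family may depend on $\Lambda$, but it is fixed before $U$ is drawn.

We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{\cdot}_F$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product. The letters $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Related Work}
\begin{table}[t]
\centering\small
\caption{Final-iterate risk in units of $\sigma^2/T$, for large $T$ and a random eigenbasis. Here $\kappa$ and $\nu$ are polynomial in $d$, and the momentum is bounded away from $1$.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Preconditioners & Risk & Reference\\
\midrule
Scalar, step decay & $\Theta(d\log T)$ & \citet{ge,pan}\\
Scalar, Eigencurve & $\cO\big((\sum_i\sqrt{s_i})^2\big)$ & \citet{pan}\\
Any family of size $o(d^2/\log^7d)$ & $\Omega\big((\sum_i\sqrt{s_i})^2\big)$ & Corollary~\ref{cor:eig}\\
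Any family of size $p$ & $\Omega\big(\Psi(\sqrt p\,\log^{3/2}d)^2\big)$ & Theorem~\ref{thm:lower}\\
Elimination family of size $p\gtrsim\log^4d$ & $\cO\big(\Psi(\sqrt p)^2\big)$ & Theorem~\ref{thm:upper}\\
Unrestricted (Newton) & $\Theta(d)$ & classical\\
\bottomrule
\end{tabular}
\end{table}

For scalar schedules, \citet{ge} and \citet{wu} analyzed step decay, and \citet{pan} removed its logarithmic loss for skewed spectra. \citet{li} and \citet{bordelon} derived optimal schedule shapes under power laws, and \citet{wen} obtained the optimal leading constant over bounded schedules in such a model. \citet{grimmer} found minimax optimal scalar steps for smooth convex problems. Iterate averaging reaches the minimax rate~\citep{polyak}; like \citet{pan}, we consider the final iterate. Table~\ref{tab:rates} summarizes the comparison.

For preconditioners, \citet{zhang} studied a noisy quadratic model in which the preconditioner is a power of $H$. The best condition number attainable by one structured matrix is a classical topic~\citep{sluis,jambulapati}. \citet{xie} observed that Adam deteriorates when the loss is randomly rotated. These works do not bound what a time-varying structured matrix can achieve.

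Several of our ingredients have precedents. Bounding dissipation by a squared path length is the thermodynamic length argument of \citet{salamon}, and lengths of gradient flows on quadratics were studied by \citet{gupta}. The threshold $\sqrt p$ parallels the dimension count for matrix rigidity in \citet{valiant}. Lemma~\ref{lem:dich} is a coarse relative of the asymptotic equivalences for sketched resolvents~\citep{lejeune}; the difference is that it holds uniformly over a family and does not depend on $\kappa$. Lemma~\ref{lem:pivot} uses expected minors in the manner of \citet{mss}.

\textbf{Paper organization:} Section~\ref{sec:motiv} turns scheduling into a shortest path problem. Section~\ref{sec:theory} gives the elimination schedule and the main results. Section~\ref{sec:examples} applies them to familiar preconditioners. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss limitations and conclude. All proofs are in the appendices.

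\section{Motivation}\label{sec:motiv}

Let $G_t=H^{1/2}P_tH^{1/2}$. Starting from $M_T=I$, $N_T=0$ and $\beta_T=0$, define backwards in time
\begin{equation}\label{eq:adj}
N_t=M_{t+1}G_t+\beta_{t+1}N_{t+1},\qquad M_t=M_{t+1}-N_t .
\end{equation}
Without momentum, $M_t=(I-G_{T-1})\cdots(I-G_t)$.

\begin{proposition}\label{prop:risk}
Let $z_0=H^{1/2}(w_0-w_*)$. Every schedule satisfies
\[
2\,\EE[f(w_T)-f(w_*)]=\norm{M_0z_0}^2+\sigma^2\sum_{t=0}^{T-1}\norm{M_{t+1}-M_t}_F^2 .
\]
\end{proposition}

A good schedule is thus a path of matrices from $I$ to a neighborhood of $0$. By Cauchy--Schwarz, the sum above is at least the squared length of the path divided by $T$. Conversely, short paths give good schedules. Call a path \emph{admissible} for $\cP$ if it starts at $I$ and consists of finitely many arcs $\tau\mapsto Me^{-\tau G}$ of finite duration, with $G=H^{1/2}PH^{1/2}$ and $P\in\cP$.

\begin{proposition}\label{prop:path}
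Let $\cP$ contain $I$ and be closed under multiplication by nonnegative scalars. Suppose that for every $\delta>0$ some admissible path has Frobenius length at most $\ell_0+\delta$ and ends at a matrix of norm at most $\delta$. Then $\limsup_{T\to\infty}T\,\cR_T(H,\cP,0)\le\sigma^2\ell_0^2$.
\end{proposition}

For a list $\gamma$ of positive numbers, put
\[
\ell(\gamma)=\int_0^\infty\Big(\sum_a\gamma_a^2e^{-2\tau\gamma_a}\Big)^{1/2}d\tau .
\]
For a matrix with positive eigenvalues, $\ell$ is evaluated on its list of eigenvalues.

\begin{remark}
Scalar schedules follow $e^{-\tau H}$, whose length is $\ell(H)\le2\sum_i\sqrt{s_i}$ by Lemma~\ref{lem:len}. This recovers the rate of Eigencurve. Newton's method follows the straight segment from $I$ to $0$, whose length is $\sqrt d$.
\end{remark}

\paragraph{Main Intuition}
The scalar path is long because it moves in only a few dyadic ranges at a time. The ranges above them are already finished, and those below have not started. A shorter path must move in many ranges at once. Informally, doing this in $k$ directions imposes about $k^2$ conditions on the relative position of $P$ and $H$, so $p$ parameters can handle only $k\approx\sqrt p$ directions. We express this as an inequality for a single step that holds at \emph{every} bounded matrix $M$. It then does not matter how complicated the rest of the schedule has made $M$.

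\section{Parameter Dependent Preconditioner Scheduling}\label{sec:theory}

We first describe how to treat $m$ directions at once with about $m^2$ parameters. For $1\le m\le d$, the \emph{elimination family} $\cE_m$ consists of the block diagonal matrices
\[
\diag(aI_j,\ K,\ 0),\qquad 0\le j\le d,\quad a\ge0,
\]
where $K$ is either a positive semidefinite matrix of order at most $m$ or a nonnegative multiple of an identity matrix of any order. Empty blocks are allowed.

Split the coordinates into consecutive intervals. For the interval $\{j+1,\dots,j+s\}$, the \emph{pivot block} $S$ is the Schur complement of $H_{[j]}$ in $H_{[j+s]}$, where $H_{[l]}$ is the leading $l\times l$ submatrix of $H$. The schedule has one stage for each interval. During that stage it uses multiples of
\begin{equation}\label{eq:stage}
\diag(\epsilon^{-1}I_j,\ K,\ 0),\qquad
K=\begin{cases}S^{-1},&s\le m,\\ I_s,&s>m,\end{cases}
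\end{equation}
with $\epsilon$ small. Training begins with the last interval and freezes one interval after each stage. The large rate keeps the first $j$ coordinates near their conditional optimum, as in two-time-scale stochastic approximation~\citep{borkar}. The active interval therefore sees the Hessian $S$.

\subsection{Theoretical Analysis}

For a family of size $p$ and degree $\nu$, define
\begin{equation}\label{eq:mstar}
k_0=\big\lceil C_0\sqrt{p\log(2d\nu)}\,\big\rceil,\qquad h=\lceil\log_2(2d)\rceil,\qquad m_*=hk_0,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The following one-step inequality is the center of the analysis.

\begin{lemma}\label{lem:key}
Fix $\Lambda$ and a family $\cP$ of size $p$ and degree $\nu$, and let $U$ be Haar distributed on the orthogonal group. There is a positive semidefinite matrix $W$, a function of $H$, with
\[
\Psi(m_*)\le\sqrt d+240\tr W,
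\]
such that with probability at least $1-(2d)^{-5}$,
\begin{equation}\label{eq:key}
\ip{MW}{MG}\le C\norm{MG}_F
\end{equation}
for all $G=H^{1/2}PH^{1/2}$ with $P\in\cP$ and all $M\in\RR^{d\times d}$ with $\norm M\le2$.
\end{lemma}

The potential $\ip{MW}{M}$ equals $\tr W$ at $M=I$ and vanishes at $M=0$. By Eqn.~\eqref{eq:key}, it can fall by only a constant per unit of path length. This gives the lower bound.

\begin{theorem}\label{thm:lower}
Fix any spectrum $\Lambda$ and any family $\cP$ of size $p$ and degree $\nu$, and let $U$ be Haar distributed. With probability at least $1-(2d)^{-5}$, simultaneously for all $T\ge1$, $\sigma,D>0$ and $\beta\in[0,1)$,
\[
\cR_T(H,\cP,\beta)\ \ge\ \min\left\{\frac D4,\ \ \frac{(1-\beta)\sigma^2}{2},\ \ c\,(1-\beta)^2\,\frac{\Psi(m_*)^2}{T}\cdot\sigma^2\right\}.
\]
\end{theorem}

The theorem assumes neither monotonicity nor a bound on $\norm{P_t}$. Since $\Psi(m_*)^2\le dI_{\max}$, the last term is the minimum once $T\ge CdI_{\max}\max\{1,\sigma^2/D\}$.

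\begin{corollary}\label{cor:eig}
In the setting of Theorem~\ref{thm:lower}, suppose that $m_*\le d/I_{\max}^2$. Then, with the same probability,
\[
\liminf_{T\to\infty}T\,\cR_T(H,\cP,\beta)\ \ge\ c\,(1-\beta)^2\Big(\sum_i\sqrt{s_i}\Big)^2\sigma^2 .
\]
If $\kappa$ and $\nu$ are polynomial in $d$, the condition holds for large $d$ whenever $p=o(d^2/\log^7d)$.
\end{corollary}

Theorem 1 of \citet{pan} gives the matching bound $15(\sum_i\sqrt{s_i})^2\sigma^2$ with scalar steps. For larger budgets, the elimination family matches Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
For $1\le m\le d$, the family $\cE_m$ has size $m^2+4$ and degree $2d+1$.
\begin{enumerate}
\item[(a)] For every $H$,
\[
\limsup_{T\to\infty}T\,\cR_T(H,\cE_m,0)\le\min\Big\{4\Big(\sum_i\sqrt{s_i}\Big)^2,\ d\lceil d/m\rceil\Big\}\cdot\sigma^2 .
\]
\item[(b)] If $m\ge\log^2(2d)$, then for every $\Lambda$ and Haar distributed $U$, with probability at least $0.99$,
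\[
\limsup_{T\to\infty}T\,\cR_T(H,\cE_m,0)\le C\,\Psi(m)^2\cdot\sigma^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $\nu$ polynomial in $d$, Theorems~\ref{thm:lower} and~\ref{thm:upper} evaluate the same function $\Psi$ at $\cO(\sqrt p\log^{3/2}d)$ and at about $\sqrt p$. The logarithms affect only the number of parameters. They do not multiply the rate, which matters because the effect being measured is itself of order at most $\log\kappa$. A dyadic range with more than $m$ eigenvalues contributes about $\sqrt{s_i}$ to $\Psi(m)$, as in Eigencurve. Sparser ranges can be pooled, at a cost of about $1/\sqrt m$ per eigenvalue.
\end{remark}

The worst case over Hessians can be stated without any randomness.

\begin{corollary}\label{cor:worst}
For $\kappa\ge2$, let $\mathrm{Price}(\cP,\kappa)$ be the supremum of $\limsup_TT\,\cR_T(H,\cP,0)/(d\sigma^2)$ over all $H$ with condition number at most $\kappa$. Every family of size $p$ and degree $\nu$ satisfies
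\[
\mathrm{Price}(\cP,\kappa)\ge c\min\{\log\kappa,\ d/m_*\},
\qquad\text{while}\qquad
\mathrm{Price}(\cE_m,\kappa)\le C\min\{\log\kappa,\ d/m\}.
\]
\end{corollary}

Thus a family of polynomial degree that is minimax optimal on every quadratic needs $\Omega(d^2/\log^3d)$ parameters. The main step in the proof of Lemma~\ref{lem:key} also has a consequence that does not involve noise.

\begin{corollary}\label{cor:cond}
In the setting of Theorem~\ref{thm:lower}, suppose that $d\ge4k_0$. With probability at least $1-(2d)^{-5}$, every positive definite $P\in\cP$ satisfies
\[
\frac{\lambda_{\max}(PH)}{\lambda_{\min}(PH)}\ \ge\ c\,\frac{\lambda_{2k_0}}{\lambda_{d-2k_0+1}} .
\]
\end{corollary}

The proofs are in Appendices~\ref{app:prelim} and~\ref{app:thm}.

\section{Examples}\label{sec:examples}

Table~\ref{tab:fam} lists families for a weight matrix of shape $a\times b$, so that $d=ab$. Only the form of the preconditioner matters, and the procedure that selects it may be arbitrary. For example, the inverse fourth roots in Shampoo are simply particular values of the two Kronecker factors.

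\begin{table}[h]
\centering\small
\caption{Upper bounds on the size and degree of common families.}\label{tab:fam}
\begin{tabular}{lll}
\toprule
Form of $P_t$ & Size & Degree\\
\midrule
One learning rate for each of $k$ fixed groups & $k$ & $1$\\
Diagonal, as in Adam & $d$ & $1$\\
Kronecker product, as in K-FAC and Shampoo & $a^2+b^2$ & $2$\\
Diagonal in a Kronecker basis, as in SOAP & $a^2+b^2+d$ & $5$\\
Diagonal plus rank $k$ & $d+k(d+1)$ & $3$\\
Block diagonal with fixed blocks of order at most $k$ & $kd$ & $1$\\
Inverses of a family of size $p$ and degree $\nu$ & $p$ & $d\nu$\\
\bottomrule
\end{tabular}
\end{table}

Suppose that $a\asymp b$, $k\le d^{0.99}$ and $\kappa$ is polynomial in $d$. For large $d$, Corollary~\ref{cor:eig} then applies to the first six rows and to their inverses.

As a concrete case, take a spectrum with equal counts $s_i$, and use diagonal preconditioners. If $U=I$, the optimal rate is $d\sigma^2/T$ by Proposition 1 of \citet{pan}. For most other $U$ it is $\Theta(d\sigma^2\log\kappa/T)$, and one shared learning rate already achieves it.

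\section{Discussion}\label{sec:disc}

\paragraph{The Role of the Eigenbasis}
Hessians of neural networks need not look randomly rotated. Our results show that any gain of a small family over Eigencurve, beyond a constant, must come from alignment between the family and the eigenvectors. The spectrum alone cannot explain such a gain. Methods that apply polynomials of $H$ through Hessian-vector products have this alignment built in. Their family depends on $U$, so Theorem~\ref{thm:lower} does not apply to them.

\paragraph{Relationship with Adaptive Methods}
Our schedules know $H$ exactly, but they do not react to the noise realized during the run. Theorem~\ref{thm:lower} therefore concerns the preconditioner structures of Adam and Shampoo. It does not analyze their data-dependent update rules.

\paragraph{Limitations}
Theorem~\ref{thm:upper} is asymptotic in $T$, and we do not bound the horizon at which its rate sets in. Its purpose is to show that the lower bound is sharp. We have not optimized the constants, the dependence on $\beta$, or the logarithms in $m_*$. Indefinite and nonsymmetric preconditioners are not covered.

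\section{Conclusion}\label{sec:concl}

For a generic eigenbasis, the best final-iterate rate under a budget of $p$ preconditioner parameters is $\Psi(\sqrt p)^2\sigma^2/T$, up to constants and logarithmic factors in $p$. Eigencurve and Newton's method are the two ends of this formula. For polynomial condition numbers, the transition between them occurs only when $p$ is within polylogarithmic factors of $d^2$. Below that point, a well-designed scalar schedule is as good as any preconditioner schedule up to a constant.

\appendix

\section{Important Propositions and Lemmas}

We write $\varsigma_1\ge\varsigma_2\ge\cdots$ for singular values. Apart from textbook facts, we use three published results.

\begin{proposition}[\citealp{szarek}]\label{prop:szarek}
Let $Z$ be an $r\times r$ matrix of independent standard Gaussians. For $1\le l\le r/2$ and $u>0$,
$\PP\big(\varsigma_{r-l+1}(Z)\le ul/\sqrt r\big)\le(Cu)^{l^2}$.
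\end{proposition}

\begin{proposition}[\citealp{warren,goldberg}]\label{prop:warren}
Any $N$ real polynomials of degree at most $q\ge1$ in $n$ variables realize at most $(8eqN)^n$ sign vectors in $\{-1,0,1\}^N$.
\end{proposition}

The usual form of this bound is $(8eqN/n)^n$ for $N\ge n$. For $N<n$ there are at most $3^n$ sign vectors.

\begin{proposition}[\citealp{darroch}]\label{prop:darroch}
Every mode of a sum of independent Bernoulli variables lies within distance $1$ of its mean.
\end{proposition}

\begin{lemma}\label{lem:corner}
There is an absolute constant $c_1\in(0,1]$ with the following property. Split the coordinates of $\RR^n$ into sets $J$ and $K$ with $|J|=r$, and let $2\le k<r$. Let $I_K$ be the coordinate projector onto $K$, and let $E$ be the projector onto a uniformly random $r$-dimensional subspace. With probability at least $1-2e^{-k^2/9}$, the matrix $I_K+E/2$ has at most $k$ eigenvalues below $c_1k^2/n^2$.
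\end{lemma}

\begin{proof}
Write $E=YY^\top$ with $Y=Z(Z^\top Z)^{-1/2}$, where $Z$ is an $n\times r$ standard Gaussian matrix. Let $Y_J$ and $Z_J$ be the square submatrices with rows in $J$, and put $l=\lfloor k/2\rfloor\ge k/3$. Since $Z_J=Y_J(Z^\top Z)^{1/2}$, Weyl's product inequality gives
\[
\varsigma_{r-l+1}(Z_J)\le\varsigma_{r-k}(Y_J)\,\varsigma_{k-l+2}(Z)\le\varsigma_{r-k}(Y_J)\,\varsigma_l(Z).
\]
By Proposition~\ref{prop:szarek}, the left side is at least $cl/\sqrt n$ except with probability $e^{-l^2}$. The norm $(\sum_{a\le l}\varsigma_a(Z)^2)^{1/2}$ is $1$-Lipschitz in $Z$ and has mean at most $2\sqrt{ln}$. By Gaussian concentration, $\varsigma_l(Z)\le4\sqrt n$ except with probability $e^{-2ln}\le e^{-l^2}$. Outside these two events, $\varsigma_{r-k}(Y_J)\ge\vartheta:=ck/n$, and we may assume $\vartheta\le1$.

Hence $\norm{Y_J^\top x_J}\ge\vartheta\norm{x_J}$ for all $x$ in a subspace of $\RR^n$ of codimension $k$. On that subspace, $\vartheta\norm{x_J}\le\norm{Y^\top x}+\norm{x_K}$, and therefore
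\[
\vartheta^2\norm x^2\le2\norm{Y^\top x}^2+3\norm{x_K}^2\le4\,x^\top(I_K+E/2)x .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:len}
The function $\ell$ is continuous on lists of a given size and subadditive under concatenation. For a list of $N$ numbers:
\begin{enumerate}
\item[(i)] $\ell\le N$, and $\ell=\sqrt N$ if the numbers are equal;
\item[(ii)] $\ell\le2\sqrt N$ if they lie within a factor $2$ of each other;
\item[(iii)] $\ell\le2\sqrt{N(1+\log_2R)}$ if they lie within a factor $R$ of each other.
\end{enumerate}
Moreover, let $E$ be a spectral projector of $G\succeq0$, and let $\gamma$ list the nonzero eigenvalues of $GE$. The curve $\tau\mapsto XEe^{-\tau G}$, $\tau\ge0$, has length at most $\norm{XE}\,\ell(\gamma)\le d\norm{XE}$.
\end{lemma}

\begin{proof}
Continuity follows from dominated convergence, and subadditivity from $\sqrt{a+b}\le\sqrt a+\sqrt b$. Part (i) follows by integration and subadditivity. For numbers in $[a,2a]$, the integrand is at most $2a\sqrt Ne^{-\tau a}$, which gives (ii). For (iii), split the list into at most $1+\log_2R$ dyadic ranges and apply Cauchy--Schwarz. Finally, the speed of the curve is at most $\norm{XE}\,\norm{EGe^{-\tau G}}_F$.
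\end{proof}

\section{Proof of Section~\ref{sec:motiv}}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Put $z_t=H^{1/2}(w_t-w_*)$, $y_t=H^{-1/2}v_t$ and $\zeta_t=H^{-1/2}n_t$. Then Eqn.~\eqref{eq:alg} reads $y_t=\beta_ty_{t-1}+z_t-\zeta_t$ and $z_{t+1}=z_t-G_ty_t$. Let $a_t=M_tz_t-\beta_tN_ty_{t-1}$. By Eqn.~\eqref{eq:adj},
\[
a_{t+1}=M_{t+1}z_t-N_ty_t=a_t+N_t\zeta_t .
\]
Since $a_0=M_0z_0$ and $a_T=z_T$, we get $z_T=M_0z_0+\sum_tN_t\zeta_t$. The $\zeta_t$ are martingale differences with conditional covariance $\sigma^2I$, and $f(w_T)-f(w_*)=\norm{z_T}^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Use the scalar steps $1/(L+\mu t)$ for the first $\lceil T/2\rceil$ iterations. By Proposition 2 of \citet{pan}, the expected gap is then at most $C_H/T$, where $C_H$ depends only on $H$, $\sigma$ and $D$.

Fix $\delta$ and a corresponding path, and discard its constant arcs. Let $q$ arcs remain. On each of them the speed is continuous and never zero, so it is bounded below. Put $T'=\lfloor T/2\rfloor$. For large $T$, cut the path into at most $T'$ pieces, each contained in one arc and of length at most $(\ell_0+\delta)/(T'-q)$. Each piece multiplies the current matrix by some $e^{-\eta G}$ with $\eta=\cO(1/T)$. Here and below, implied constants depend on the path.

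Assign the corresponding matrices $\eta P$ to iterations $T-1,T-2,\dots$, and assign $0$ to any unused iteration. We have $I-\eta G=e^{-\eta G}+\cO(T^{-2})$, and both are contractions for large $T$. So the matrices $M_t$ stay within $\cO(1/T)$ of the cut points, and their increments differ from the chords of the pieces by $\cO(T^{-2})$. Applying Proposition~\ref{prop:risk} to the last $T'$ iterations gives
\[
\cR_T\le(\delta+o(1))^2\,\frac{C_H}{T}+\frac{\sigma^2}{2}\cdot\frac{(2+o(1))(\ell_0+\delta)^2}{T}.
\]
Let $T\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Preliminaries}\label{app:prelim}

Throughout this section, $U$ is Haar distributed and $\cP$ has size $p$ and degree $\nu$. For an index set $J$, let $V_J$ be the span of the columns of $U$ indexed by $J$, and let $\Pi_J$ be the projector onto $V_J$. Define the cone
\[
\mathcal G=\{\alpha H^{1/2}PH^{1/2}:\ \alpha>0,\ P\in\cP\}.
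\]
The next lemma says that no $G\in\mathcal G$ acts on two distant parts of the spectrum at comparable speeds, apart from a few exceptional directions.

\begin{lemma}\label{lem:dich}
Fix disjoint nonempty index sets $J,K$ with $\min_{j\in J}\lambda_j\ge\rho^2\max_{j\in K}\lambda_j$, where $\rho\ge1$. Fix an integer $k\ge k_0$, and put
\[
n=|J|+|K|,\qquad\varepsilon=\frac{2n^2}{c_1k^2\rho}.
\]
With probability at least $1-(2d)^{-7}$, every $G\in\mathcal G$ satisfies at least one of the following, where $A=(I+G)^{-1}$ and $B=I-A$:
\begin{enumerate}
\item[(i)] $x^\top Ax\le\varepsilon\norm x^2$ on a subspace of codimension at most $k$ in $V_J$;
\item[(ii)] $x^\top Bx\le\varepsilon\norm x^2$ on a subspace of codimension at most $k$ in $V_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $k<\min\{|J|,|K|\}$, since otherwise the zero subspace works. Rescaling $H$ does not change $\mathcal G$, so we may also assume $\lambda_j\ge\rho$ on $J$ and $\lambda_j\le1/\rho$ on $K$. Submatrices of $A$ and $B$ refer to the eigenbasis of $H$.

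\emph{Step 1: reduction to dimension $n$.}
Let $S=J\cup K$. Condition on the columns $U_{S^c}$, and put $\Gamma=U_{S^c}\Lambda_{S^c}^{1/2}$. Then $U_S=VO$, where $V$ is a fixed $d\times n$ matrix with orthonormal columns and $O$ is a Haar orthogonal matrix of order $n$. For $Q=\alpha P$, define
\[
\hat Q=Q-Q\Gamma(I+\Gamma^\top Q\Gamma)^{-1}\Gamma^\top Q,\qquad
\Sigma=V^\top\hat QV,\qquad X=I-(I+\Sigma)^{-1}.
\]
The matrix $\hat Q$ is a Schur complement of a positive semidefinite matrix. Hence $\Sigma\succeq0$ and $0\preceq X\preceq I$. For a given $Q$, none of these matrices depends on $O$.

Write $\Sigma'=O^\top\Sigma O$ and $X'=O^\top XO$. Block inversion gives $A_{SS}=(I+\Lambda_S^{1/2}\Sigma'\Lambda_S^{1/2})^{-1}$. When $\Sigma$ is invertible, this yields
\[
A_{SS}=\Lambda_S^{-1/2}(\Lambda_S^{-1}+\Sigma')^{-1}\Lambda_S^{-1/2},\qquad
B_{SS}=\Lambda_S^{1/2}(\Lambda_S+\Sigma'^{-1})^{-1}\Lambda_S^{1/2}.
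\]
With $I_J$ and $I_K$ the coordinate projectors of $\RR^S$, we also have
\[
\Lambda_S^{-1}+\Sigma'\succeq I_K+X',\qquad \Lambda_S+\Sigma'^{-1}\succeq I_J+I-X' .
\]
Let $\lambda^\downarrow_a$ and $\lambda^\uparrow_a$ denote the $a$-th largest and $a$-th smallest eigenvalue. Interlacing and the bounds on $\Lambda_J$ and $\Lambda_K$ give
\begin{equation}\label{eq:inter}
\lambda^\downarrow_{k+1}(A_{JJ})\le\frac{1}{\rho\,\lambda^\uparrow_{k+1}(I_K+X')},\qquad
\lambda^\downarrow_{k+1}(B_{KK})\le\frac{1}{\rho\,\lambda^\uparrow_{k+1}(I_J+I-X')} .
\end{equation}
By continuity, Eqn.~\eqref{eq:inter} also holds for singular $\Sigma$. It therefore suffices to show that, for all $Q$ at once,
\begin{equation}\label{eq:goal}
\max\big\{\lambda^\uparrow_{k+1}(I_K+X'),\ \lambda^\uparrow_{k+1}(I_J+I-X')\big\}\ge\frac{c_1k^2}{2n^2}.
\end{equation}

\emph{Step 2: one matrix $X$.}
Either $X$ has at least $|J|$ eigenvalues of size at least $1/2$, or $I-X$ has at least $|K|$ such eigenvalues. In the first case, $X'\succeq E/2$ for the projector $E$ onto a uniformly random subspace of dimension $|J|$. In the second case, the same holds for $I-X'$ with dimension $|K|$. By Lemma~\ref{lem:corner}, the left side of Eqn.~\eqref{eq:goal} is at least $c_1k^2/n^2$ except with probability $2e^{-k^2/9}$.

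\emph{Step 3: all matrices $X$.}
Put $\tilde\Gamma=[V\ \ \Gamma]$ and $Q=\alpha F(\theta)/g(\theta)$. By block inversion again, $I-X$ is the leading $n\times n$ block of
\[
(I+\tilde\Gamma^\top Q\tilde\Gamma)^{-1}=g(\theta)\big(g(\theta)I+\alpha\tilde\Gamma^\top F(\theta)\tilde\Gamma\big)^{-1}.
\]
By Cramer's rule, $X_{ab}=\phi_{ab}/\phi$ for polynomials $\phi_{ab},\phi$ in $(\theta,\alpha)\in\RR^{p+1}$ of degree at most $d(\nu+1)$. The denominator $\phi$ is nonzero at all parameters under consideration, because $Q\succeq0$.

Let $\delta=c_1/(2d^3)$. Consider $\phi$ together with the polynomials $\phi_{ab}-j\delta\phi$ for all $a,b$ and all integers $|j|\le\lceil1/\delta\rceil$. These are at most $Cd^5$ polynomials. By Proposition~\ref{prop:warren}, they realize at most $\exp(Cp\log(2d\nu))$ sign vectors. The entries of $X$ lie in $[-1,1]$, so two parameters with the same sign vector give matrices $X$ whose entries differ by at most $\delta$. These matrices differ in operator norm by at most $n\delta\le c_1k^2/(2n^2)$.

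Choose one representative $X$ for each sign vector that occurs. This choice does not depend on $O$. By Step 2, a union bound and Weyl's inequality, Eqn.~\eqref{eq:goal} holds for all $Q$ except with probability $2\exp(Cp\log(2d\nu)-k^2/9)$. This is at most $(2d)^{-7}$ when $C_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:prog}
Assume the event of Lemma~\ref{lem:dich}. Let $G\in\mathcal G$, $\norm M\le2$ and $\norm{MG}_F=1$. Then at least one $S\in\{J,K\}$ has the following property: every symmetric $W'$ with $W'=\Pi_SW'\Pi_S$ satisfies
\begin{equation}\label{eq:prog}
|\ip{MW'}{MG}|\le\norm{W'}\left(\frac{Cn^{3/2}}{k\sqrt\rho}+2\sqrt k\,\norm{MG\Pi_S}_F\right).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dich} to $\sqrt n\,G$, so that $A=(I+\sqrt n\,G)^{-1}$ and $B=I-A$. Then
\[
M=(M+\sqrt n\,MG)A,\qquad MG=(M/\sqrt n+MG)B .
\]
Let $\Pi'$ be the projector onto the subspace provided by that lemma.

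In case (i), $\norm{A\Pi'}\le\sqrt\varepsilon$ because $A^2\preceq A$. The rank of $\Pi'$ is at most $n$, so the first identity gives $\norm{M\Pi'}_F\le3\sqrt{\varepsilon n}$. Hence $\norm{M\Pi_J}_F\le3\sqrt{\varepsilon n}+2\sqrt k$. For $S=J$,
\[
|\ip{MW'}{MG}|=|\ip{M\Pi_J}{MGW'}|\le\norm{W'}\,(3\sqrt{\varepsilon n}+2\sqrt k)\,\norm{MG\Pi_J}_F .
\]

In case (ii), the second identity similarly gives $\norm{MG\Pi'}_F\le3\sqrt\varepsilon$. The projector $\Pi''=\Pi_K-\Pi'$ has rank at most $k$. For $S=K$,
\[
|\ip{MW'}{MG}|\le|\ip{MW'}{MG\Pi'}|+|\ip{MW'\Pi''}{MG\Pi''}|
\le\norm{W'}\big(6\sqrt{\varepsilon n}+2\sqrt k\,\norm{MG\Pi_K}_F\big).
\]
In both cases, substitute the value of $\varepsilon$ and use $\norm{MG\Pi_S}_F\le1$.
\end{proof}

The last preliminary lemma selects well-separated groups of eigenvalues whose sizes vary slowly.

\begin{lemma}\label{lem:blocks}
For every $\Lambda$ and $m\ge1$, there are a finite, possibly empty set $\cX\subset\mathbb Z$ and disjoint index sets $J_x$, $x\in\cX$, of sizes $r_x\ge m$, such that:
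\begin{enumerate}
\item[(i)] $\min_{j\in J_x}\lambda_j\ge2^{18(x'-x)}\max_{j\in J_{x'}}\lambda_j$ whenever $x<x'$;
\item[(ii)] $r_{x'}\le2^{|x-x'|}r_x$ for all $x,x'\in\cX$;
\item[(iii)] $\Psi(m)\le\sqrt d+240\sum_{x\in\cX}\sqrt{r_x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scan the dyadic ranges from the top, and close a group as soon as it contains at least $m$ eigenvalues. A closed group of size $r$ contributes at most $2\sqrt r$ to $\Psi(m)$. Indeed, its last range contributes at most $\sqrt r$. Its other ranges hold fewer than $m$ eigenvalues and contribute at most $\sqrt m\le\sqrt r$. An unfinished final group of size $r<m$ contributes at most $r/\sqrt m\le\sqrt d$, and we discard it.

Number the closed groups in order. Keep the residue class modulo $20$ with the largest sum of square roots of sizes, and renumber its groups by consecutive integers $x$. At least $20(x'-x)-1$ whole dyadic ranges separate groups $x<x'$. This gives (i).

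Let $\cX$ be the set of $x$ such that $r_x\ge2^{-|x-x'|}r_{x'}$ for all kept groups $x'$. Then (ii) holds. For any kept group $y$, let $x$ maximize $2^{-|y-x|}r_x$. The triangle inequality shows that $x\in\cX$, and clearly $r_y\le2^{-|y-x|}r_x$. Therefore
\[
\sum_y\sqrt{r_y}\le\sum_{x\in\cX}\sqrt{r_x}\,\sum_{j\in\mathbb Z}2^{-|j|/2}\le6\sum_{x\in\cX}\sqrt{r_x}.
\]
Multiplying the three losses $2$, $20$ and $6$ gives (iii).
\end{proof}

\section{Proof of Theorems}\label{app:thm}

\subsection{Proof of Lemma~\ref{lem:key}}

Apply Lemma~\ref{lem:blocks} with $m=m_*$, write $\Pi_x=\Pi_{J_x}$, and set
\[
W=\sum_{x\in\cX}\frac{\Pi_x}{\sqrt{r_x}} .
\]
Then $\tr W=\sum_x\sqrt{r_x}$, which gives the bound on $\Psi(m_*)$. We invoke Lemma~\ref{lem:dich} for two kinds of triples $(J,K,k)$, all determined by $\Lambda$ and $k_0$.
\begin{itemize}
\item \emph{Cuts.} For $x\in\cX$, take $J=\bigcup_{x'\le x}J_{x'}$ and $K=\bigcup_{x'\ge x+h}J_{x'}$, provided $K$ is nonempty. Take $k=k_0$ and $\rho=2^{9h}$.
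\item \emph{Pairs.} For $x<x'$ in $\cX$, put $u=x'-x$ and $r=\min\{r_x,r_{x'}\}$. Take $J=J_x$, $K=J_{x'}$, $k=k_0+\lceil4^{-u}r\rceil$ and $\rho=2^{9u}$.
\end{itemize}
There are at most $2d^2$ triples, so all the events hold with probability at least $1-(2d)^{-5}$. Assume that they do.

If $MG=0$, there is nothing to prove. Otherwise, rescale $G$ within $\mathcal G$ so that $\norm{MG}_F=1$, and put
\[
q_x=\frac{|\ip{M\Pi_x}{MG}|}{\sqrt{r_x}},\qquad y_x=\norm{MG\Pi_x}_F .
\]
Then $q_x\le2$ and $\sum_xy_x^2\le1$. We must show that $\sum_xq_x\le C$.

\emph{Step 1: reduction to a window of $h$ groups.}
Apply Lemma~\ref{lem:prog} to the cut at $x$. Take $W'=\sum\pm\Pi_{x'}/\sqrt{r_{x'}}$, summed over the groups in $S$, with signs that make every term of $\ip{MW'}{MG}$ nonnegative. We have $\norm{W'}\le m_*^{-1/2}$, $n\le d$, $\sqrt\rho\ge d^{9/2}$ and $k_0\le m_*$. So the right side of Eqn.~\eqref{eq:prog} is at most an absolute constant $C_1$. Thus, for each $x\in\cX$,
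\[
\sum_{x'\le x}q_{x'}\le C_1\qquad\text{or}\qquad\sum_{x'\ge x+h}q_{x'}\le C_1 .
\]
If $\sum_xq_x\le C_1$, we are done. Otherwise, let $x_0$ be the first $x$ for which the left inequality fails. Then the groups outside the window $[x_0,x_0+h)$ contribute at most $2C_1$.

\emph{Step 2: geometric decay inside the window.}
For a pair at distance $u$, Lemma~\ref{lem:blocks}(ii) gives $n\le2^{u+1}r$. Since $k\ge4^{-u}r$,
\[
\frac{n^{3/2}}{k\sqrt{\rho\,r}}\le2^{3(u+1)/2}\cdot4^u\cdot2^{-9u/2}\le3\cdot2^{-u}.
\]
Since $r\ge hk_0$, we also have $\sqrt{k/r}\le\sqrt{2/h}+2^{-u}$. Define $\tilde q_x=\max\{q_x-2\sqrt{2/h}\,y_x,\ 0\}$. Lemma~\ref{lem:prog} now shows that
\[
\min\{\tilde q_x,\tilde q_{x'}\}\le C\,2^{-|x-x'|}\qquad\text{for all distinct }x,x'\in\cX .
\]
Choose $x'$ to maximize $\tilde q$. Then $\tilde q_x\le C2^{-|x-x'|}$ for every other $x$, and $\tilde q_{x'}\le2$. Hence $\sum_x\tilde q_x\le C$. By Cauchy--Schwarz, the sum of $y_x$ over the window is at most $\sqrt h$. The window therefore contributes at most $C+2\sqrt2$ to $\sum_xq_x$. \qed

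\subsection{Proof of Theorem~\ref{thm:lower}}

Assume the event of Lemma~\ref{lem:key}, and fix a schedule. Put $\mathcal V=\sum_t\norm{N_t}_F^2$. By Proposition~\ref{prop:risk}, the worst-case risk of the schedule is $D\norm{M_0}^2+\sigma^2\mathcal V/2$. We may assume that it is below both $D/4$ and $(1-\beta)\sigma^2/2$. Then
\[
\norm{M_0}\le1/2,\qquad\mathcal V\le1-\beta .
\]

\emph{Step 1: the path stays bounded.}
Let $Z_t$ be the symmetric part of $N_tM_{t+1}^\top$ for $t<T$, and let $Z_T=0$. By Eqn.~\eqref{eq:adj},
\[
Z_t=M_{t+1}G_tM_{t+1}^\top+\beta_{t+1}\big(Z_{t+1}-N_{t+1}N_{t+1}^\top\big).
\]
Since $G_t\succeq0$, backward induction gives $Z_t\succeq-\sum_{j=1}^{T-t}\beta^jN_{t+j}N_{t+j}^\top$. Also, $M_tM_t^\top=M_{t+1}M_{t+1}^\top-2Z_t+N_tN_t^\top$. Summing this identity yields
\[
\norm{M_t}^2\le1+\frac{1+\beta}{1-\beta}\,\mathcal V\le3 .
\]
So Eqn.~\eqref{eq:key} applies at every step.

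\emph{Step 2: the potential falls slowly.}
Let $\Phi(M)=\ip{MW}{M}$ and $b_t=\ip{M_{t+1}W}{N_t}$, with $b_T=0$. Since $W\succeq0$,
\[
\Phi(M_{t+1})-\Phi(M_t)=2b_t-\Phi(N_t)\le2b_t .
\]
Using Eqn.~\eqref{eq:adj} and then Eqn.~\eqref{eq:key},
\begin{align*}
b_t&=\ip{M_{t+1}W}{M_{t+1}G_t}+\beta_{t+1}\big(b_{t+1}-\Phi(N_{t+1})\big)\\
&\le C\big(\norm{N_t}_F+\norm{N_{t+1}}_F\big)+\beta\max\{b_{t+1},0\}.
\end{align*}
We sum the positive parts over $t$ and use $\sum_t\norm{N_t}_F\le\sqrt{T\mathcal V}$. This gives
\[
\frac34\tr W\le\Phi(I)-\Phi(M_0)\le\frac{4C}{1-\beta}\sqrt{T\mathcal V}.
\]
Moreover, $\sqrt d/2\le\norm{I-M_0}_F\le\sqrt{T\mathcal V}$. Combining these bounds with $\Psi(m_*)\le\sqrt d+240\tr W$, we obtain $\mathcal V\ge c(1-\beta)^2\Psi(m_*)^2/T$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

For intervals longer than $m$, the schedule cannot invert the pivot block. We first show that it does not need to, provided the eigenvalues with the same indices lie in one dyadic range.

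\begin{lemma}\label{lem:pivot}
Let $U$ be Haar distributed. Suppose that $\lambda_{j+1}\le2\lambda_{j+s}$ and $s\ge\log^2(2d)$. Then the pivot block $S$ of $\{j+1,\dots,j+s\}$ satisfies $\EE[\ell(S)]\le C\sqrt s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:len}(i), we may assume $s\ge4$. Let $\gamma_1\ge\dots\ge\gamma_s$ be the eigenvalues of $S$. Let $e_l$ be the $l$-th elementary symmetric polynomial of $\lambda_1,\dots,\lambda_d$, and put $\bar e_l=e_l/\binom dl$.

\emph{Step 1: principal minors.}
By Cauchy--Binet,
\[
\det H_{[l]}=\sum_{|J|=l}\Big(\prod_{a\in J}\lambda_a\Big)\det(U_{[l],J})^2 .
\]
The squared minors are identically distributed and sum to $1$. Hence every principal minor of $H$ of order $l$ has mean $\bar e_l$.

Each squared minor has the law of $\det(Z_{[l]})^2/\det(Z^\top Z)$, where $Z$ is a $d\times l$ standard Gaussian matrix and $Z_{[l]}$ is its top square block. The numerator is distributed as $\prod_{a\le l}\chi^2_a$ and the denominator as $\prod_{a\le l}\chi^2_{d-l+a}$. We have $\log a-2/a\le\EE\log\chi_a^2\le\log a$. So the logarithm of a squared minor has mean at least $-\log\binom dl-C\log(2d)$. Concavity of the logarithm, with weights $\prod_{a\in J}\lambda_a/e_l$, gives
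\[
\EE\log\det H_{[l]}\ge\log\bar e_l-C\log(2d).
\]

The product $\gamma_1\cdots\gamma_k$ is at least the leading minor of $S$ of order $k$. It is at most the sum of all principal minors of $S$ of that order. After multiplication by $\det H_{[j]}$, these minors become principal minors of $H$ of order $j+k$. Thus $\varphi(k)=\EE\log(\gamma_1\cdots\gamma_k\det H_{[j]})$ satisfies
\begin{equation}\label{eq:phi}
\log\bar e_{j+k}-C\log(2d)\ \le\ \varphi(k)\ \le\ \log\bar e_{j+k}+\log\binom sk ,
\end{equation}
where the upper bound uses Jensen's inequality.

\emph{Step 2: ratios of symmetric polynomials.}
By Newton's inequalities, $\omega_l=e_l/e_{l-1}$ decreases in $l$. We claim that, for $1\le k\le s/4$,
\begin{equation}\label{eq:omega}
\log(\omega_{j+k+1}/\omega_{j+s-k})\le6\log(s/k).
\end{equation}
Consider independent Bernoulli variables with means $\pi_a=\lambda_a/(\lambda_a+\omega)$, and let $\bar n(\omega)=\sum_a\pi_a$. Their sum equals $l$ with probability proportional to $e_l\omega^{-l}$. At $\omega=\omega_l$, both $l-1$ and $l$ are modes. By Proposition~\ref{prop:darroch}, $\bar n(\omega_l)\in[l-1,l]$.

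If $\omega\ge\lambda_{j+s}$, then $1-\pi_a\ge1/3$ for all $a>j$, and $\sum_{a>j}\pi_a\ge\bar n-j$. If $\omega<\lambda_{j+s}$, then $\pi_a\ge1/2$ for all $a\le j+s$, and $\sum_{a\le j+s}(1-\pi_a)\ge j+s-\bar n$. Hence, whenever $j<\bar n<j+s$,
\[
-\frac{d\bar n}{d\log\omega}=\sum_a\pi_a(1-\pi_a)\ge\frac13\min\{\bar n-j,\ j+s-\bar n\}.
\]
Integrating the reciprocal over $\bar n\in[j+k,j+s-k]$ proves Eqn.~\eqref{eq:omega}.

\emph{Step 3: the spread of the eigenvalues of $S$.}
For $1\le k\le s/4$ and a sequence $\psi$, put
\[
\nabla_k\psi=\big(\psi(2k)-\psi(k)\big)-\big(\psi(s-k)-\psi(s-2k)\big).
\]
This is nonnegative for concave sequences, in particular for $\log\binom{d}{j+\cdot}$. By Eqn.~\eqref{eq:omega},
\[
\nabla_k\log\bar e_{j+\cdot}\le\nabla_k\log e_{j+\cdot}\le6k\log(s/k).
\]
On the other hand, $\nabla_k\varphi\ge k\,\EE\log(\gamma_{2k}/\gamma_{s-2k+1})$. Using Eqn.~\eqref{eq:phi} and $\log\binom{s}{2k}\le Ck\log(s/k)$, we conclude that
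\begin{equation}\label{eq:spread}
k\,\EE\log\frac{\gamma_{2k}}{\gamma_{s-2k+1}}\le Ck\log(s/k)+C\log(2d).
\end{equation}

For each power of two $k\le s/4$, consider the indices $a$ with $2k\le\min\{a,s+1-a\}\le4k$. There are at most $6k$ of them, and their eigenvalues lie in $[\gamma_{s-2k+1},\gamma_{2k}]$. These sets cover all indices except $1$ and $s$. Lemma~\ref{lem:len}, Jensen's inequality and Eqn.~\eqref{eq:spread} give
\[
\EE[\ell(S)]\le2+C\sum_{k=1,2,4,\dots\le s/4}\sqrt{k\log(s/k)+\log(2d)}\le C\sqrt s+C\sqrt{\log(2d)}\,\log s .
\]
Since $\log(2d)\le\sqrt s$, the right side is at most $C\sqrt s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Size and degree.}
For fixed $j$ and $s$, add to $\diag(aI_j,a'I_s,0)$ a symmetric $m\times m$ matrix placed on coordinates $j+1,\dots,j+m$, ignoring coordinates beyond $d$. This is linear in at most $m^2+2$ parameters, and these matrices cover $\cE_m$. Lagrange interpolation over $(j,s)\in\{0,\dots,d\}^2$, with the zero matrix when $j+s>d$, combines the cases. It uses two more parameters and has degree at most $2d+1$.

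\emph{Length of the elimination path.}
Fix a partition of the coordinates into consecutive intervals. Let $S_1,S_2,\dots$ be the pivot blocks, and let $K_1,K_2,\dots$ be as in Eqn.~\eqref{eq:stage}. We claim that Proposition~\ref{prop:path} applies with
\begin{equation}\label{eq:ell0}
\ell_0=\sum_b\ell(K_bS_b).
\end{equation}
Let $Y_l$ be the projector onto the orthogonal complement of the first $l$ columns of $H^{1/2}$, so that $Y_0=I$ and $Y_d=0$. Consider the stage for $\{j+1,\dots,j+s\}$. Its matrix is $G_\epsilon=\epsilon^{-1}G'+G''$, where
\[
G'=H^{1/2}\diag(I_j,0,0)H^{1/2},\qquad G''=H^{1/2}\diag(0,K,0)H^{1/2}.
\]
The projectors onto the kernels of $G'$ and $G_\epsilon$ are $Y_j$ and $Y_{j+s}$.

Apply first-order perturbation theory to $G'+\epsilon G''$. As $\epsilon\to0$, exactly $j$ eigenvalues of $G_\epsilon$ diverge, and their spectral projector $E_\epsilon$ tends to $I-Y_j$. The other $s$ nonzero eigenvalues tend to the nonzero eigenvalues of $Y_jG''Y_j$. These are the eigenvalues of $KS$, because $S$ is the diagonal block of $H^{1/2}Y_jH^{1/2}$ on the active interval. By Lemma~\ref{lem:len}, the curve $Y_je^{-\tau G_\epsilon}$ has length at most
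\[
d\norm{Y_jE_\epsilon}+\ell(KS)+o(1)=\ell(KS)+o(1).
\]
As $\tau\to\infty$, this curve converges to $Y_jY_{j+s}=Y_{j+s}$.

If the stage starts within $\delta$ of $Y_j$ in operator norm, its length increases by at most $d\delta$. It then comes within $2\delta$ of $Y_{j+s}$ in finite time. Concatenating the finitely many stages, with sufficiently small $\epsilon$ and $\delta$, proves the claim.

\emph{Part (a).}
The scalar path $e^{-\tau H}$ is admissible and has length at most $2\sum_i\sqrt{s_i}$. Alternatively, use $\lceil d/m\rceil$ intervals of size at most $m$. Then every $K_bS_b$ is an identity matrix, and Cauchy--Schwarz gives $\ell_0^2\le d\lceil d/m\rceil$.

\emph{Part (b).}
Call a dyadic range heavy if $s_i>m$. The indices of the eigenvalues in each heavy range form one interval. Cut each maximal run of the remaining indices into intervals of size $m$ and at most one shorter interval. Use the resulting partition of $\{1,\dots,d\}$ for the coordinates. By Lemma~\ref{lem:pivot} and Lemma~\ref{lem:len}(i), an interval of size $s$ contributes at most $C\sqrt s$ to $\EE[\ell_0]$. The number of shorter intervals exceeds the number of heavy ranges by at most one. Therefore
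\[
\EE[\ell_0]\le C\sum_{s_i>m}\sqrt{s_i}+\sum_{s_i\le m}\frac{s_i}{\sqrt m}+\sqrt m\le C\,\Psi(m).
\]
The last step uses $\Psi(m)\ge\sqrt{d/2}\ge\sqrt{m/2}$, which holds because $m\le d$. Markov's inequality and Proposition~\ref{prop:path} finish the proof.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:eig}, \ref{cor:worst} and~\ref{cor:cond}}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
The ranges with $s_i\ge m_*$ contribute at most $\sqrt2\,\Psi(m_*)$ to $\sum_i\sqrt{s_i}$. The others contribute at most $I_{\max}\sqrt{m_*}\le\sqrt d\le\sqrt2\,\Psi(m_*)$. Now apply Theorem~\ref{thm:lower}. For polynomial $\kappa$ and $\nu$, we have $m_*I_{\max}^2=\cO(\sqrt p\log^{7/2}d)$, which gives the last statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Let $n=\min\{d,\lfloor\log_2\kappa\rfloor+1\}$. Distribute the $d$ eigenvalues as evenly as possible among $1,2,\dots,2^{n-1}$. Then $s_i\le2d/n$ for all $i$, so
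\[
\Psi(m_*)^2\ge\frac{d^2}{2d/n+m_*}\ge\frac d3\min\{n,\ d/m_*\}\ge cd\min\{\log\kappa,\ d/m_*\}.
\]
Theorem~\ref{thm:lower} provides an eigenbasis for which the lower bound holds. The upper bound follows from Theorem~\ref{thm:upper}(a) and $(\sum_i\sqrt{s_i})^2\le dI_{\max}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Apply Lemma~\ref{lem:dich} with $J$ the first $2k_0$ indices, $K$ the last $2k_0$ indices, $k=k_0$ and $\rho^2=\lambda_{2k_0}/\lambda_{d-2k_0+1}$. Then $\varepsilon=32/(c_1\rho)$.

Given $P\succ0$, let $\kappa'=\lambda_{\max}(PH)/\lambda_{\min}(PH)$. Scale $G=\alpha H^{1/2}PH^{1/2}$ so that its extreme eigenvalues are $\sqrt{\kappa'}$ and $1/\sqrt{\kappa'}$. Both $A$ and $B$ then have smallest eigenvalue $1/(1+\sqrt{\kappa'})$. In either case of the lemma the subspace is nonzero, so $1/(1+\sqrt{\kappa'})\le\varepsilon$. Since $\kappa'\ge1$, it follows that $\kappa'\ge1/(4\varepsilon^2)=c\rho^2$.
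\end{proof}

\end{document}
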